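# ON THE STAGNATION OF RESTARTED CONJUGATE GRADIENTS WITH SPECTRAL LIMITED MEMORY PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$ Ritz pairs of a conjugate gradient run define two limited memory preconditioners, the Ritz-LMP and the spectral-LMP, whose storage differs by one vector. We compare them, in exact arithmetic, when the spectrum lies in $[1,\kappa]$, the method is restarted every $k$ steps, and all the Ritz pairs of each cycle are added to the preconditioner. The Ritz-LMP then reproduces the unrestarted method. For the spectral-LMP we prove linear convergence, uniformly in the dimension, if $k\ge\frac43\sqrt\kappa+3$. This cannot be improved beyond a constant factor. If $k\le c\sqrt\kappa$ with $c<1/e$ and $\kappa$ is large, the iterates converge *to a wrong limit* on every Hilbert space problem whose spectral measure satisfies a Szegő-type condition on $[1,\kappa]$. In the same regime, the error for a shifted discrete Laplacian of large order $n$ stays above a level independent of $n$ for about $n$ iterations. For $k=1$ the threshold between convergence and possible failure is exactly $\kappa=2$.

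**Key words.** limited memory preconditioners, conjugate gradient, Ritz pairs, restarting, Jacobi matrices

**AMS subject classifications.** 65F08, 65F10, 47B36

## 1. Introduction.

Suppose that the conjugate gradient (CG) method is used to compute $x^\star=A^{-1}b$, where $b\neq0$ and $A$ is symmetric with

$$I\preceq A\preceq\kappa I,\qquad \kappa>1. \tag{1.1}$$

This is the situation in variational data assimilation once a first-level preconditioner has been absorbed into $A$. As we are interested in statements that do not depend on the dimension, $A$ may be a matrix or an operator on a real Hilbert space. Exact arithmetic and (1.1) are assumed throughout.

Gratton, Sartenaer and Tshimanga [8] study the second-level *limited memory preconditioner* (LMP)

$$H=[I-S(S^TAS)^{-1}S^TA]\,[I-AS(S^TAS)^{-1}S^T]+S(S^TAS)^{-1}S^T. \tag{1.2}$$

Let $(\theta_i,z_i)$, $i=1,\dots,k$, be the Ritz pairs of $k$ CG steps, with $\|z_i\|=1$. The choice $S=[z_1,\dots,z_k]$ gives the *Ritz-LMP*. If the Ritz pairs were eigenpairs, (1.2) would reduce to the *spectral-LMP*

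$$\tilde H=I-\sum_{i=1}^k\Big(1-\frac1{\theta_i}\Big)z_iz_i^T, \tag{1.3}$$

and in practice (1.3) is used with Ritz pairs as well [4]. It stores $k$ vectors, against $k+1$ for the Ritz-LMP. Theorem 3.5 of [8] estimates $\|\tilde H-H\|_2$ in terms of the relative residuals $\|Az_i-\theta_iz_i\|/\theta_i$.

We ask how far this resemblance can be turned into a convergence guarantee for (1.3). We use the simplest sequence of right-hand sides, in which each one is the residual left by the previous solve. Gauss–Newton outer loops with a fixed inner budget generate this sequence when the model is linear.

**DEFINITION 1.1.** *Let $k\ge1$, $x_0=0$ and $G_0=I$. Cycle $\ell=0,1,\dots$ consists of the following steps.*

1. *Set $A_\ell=G_\ell^TAG_\ell$ and $r_\ell=G_\ell^T(b-Ax_\ell)$.*
2. *Obtain $y$ by $k$ CG steps on $A_\ell y=r_\ell$, starting from zero. Set $x_{\ell+1}=x_\ell+G_\ell y$, and stop if $x_{\ell+1}=x^\star$.*
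3. *From all $k$ Ritz pairs of this run, build a preconditioner $F_\ell F_\ell^T$ for $A_\ell$, with $F_\ell$ invertible. Set $G_{\ell+1}=G_\ell F_\ell$.*

*The* Ritz scheme *uses (1.2) in step 3, and the* spectral scheme *uses (1.3). A scheme* stagnates *if $x_\ell$ converges geometrically to a limit different from $x^\star$.*

Another choice of the factor $F_\ell$ amounts to an orthogonal change of variables and leaves the iterates unchanged. We write $E_\ell=\|x^\star-x_\ell\|_A^2$. We denote by $\mu$ the spectral measure of $b/\|b\|$ for $A$, and by $\mu'$ the density of its absolutely continuous part.

Without step 3, the iteration converges for every $k$, at a rate bounded in terms of $\kappa$. The Ritz scheme reproduces unrestarted CG. For the spectral scheme we prove the following.

- It converges linearly if $k\ge\frac43\sqrt\kappa+3$ (Theorem 3.1).
- Let $c<1/e$ and let $\kappa$ be large enough, depending on $c$. If $k\le c\sqrt\kappa$, it stagnates for *every* $\mu$ such that
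$$\int_1^\kappa \log\mu'(t)\,\sqrt{(t-1)(\kappa-t)}\,dt>-\infty \tag{1.4}$$
(Theorem 3.2). Any density bounded away from zero on $[1,\kappa]$ satisfies (1.4).
- For $k=1$, it converges if $\kappa<2$, and it stagnates whenever $\mu$ has absolutely continuous mass above $2$ (Theorem 3.6).

Omitting one vector per cycle thus turns the optimal Krylov method into one that need not converge to the solution. The stagnation hypotheses force infinite dimension, and we draw their consequences for matrices separately.

The sensitivity of (1.3) to inaccurate Ritz pairs was observed numerically in [8, 16]. Giraud and Gratton [5] give a first-order analysis of spectral preconditioners, and Kahl and Rittich [9] bound the effect of an inexact deflation space. More recently, Elzayyadi and Tabeart [3] have studied how the cluster point influences sensitivity. Diouane, Gürol, Mouhtal and Orban [2] compare spectral preconditioning with deflation up to second-order terms in a perturbation. These analyses concern a single update. Accumulated spectral updates appear in [1, 6, 16], and for $k=1$ the update is a space dilation along the gradient in the sense of Shor [14]. We know of no earlier proof of stagnation for this scheme, nor of a threshold for its convergence. Our tools are the classical link between CG and Jacobi matrices [7] and the sum rule of Killip and Simon [10].

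Section 2 describes one cycle exactly. Section 3 proves the three results above. Section 4 treats a tridiagonal matrix, random right-hand sides, and Ritz pairs with small relative residuals. Section 5 lists what remains open.

## 2. General properties.

Fix a cycle $\ell$. Let $J=J^{(\ell)}$ be the Jacobi matrix of the complete Lanczos process on $(A_\ell,r_\ell)$. It has diagonal entries $\alpha_1,\alpha_2,\dots$ and off-diagonal entries $\beta_1,\beta_2,\ldots>0$. If its order is at most $k$, the cycle finds $x^\star$, so we assume that the order exceeds $k$.

We write $J_{[i,j]}$ and $J_{\ge i}$ for the principal submatrices on the indicated indices. Unit vectors $e_i$ keep their labels in these submatrices. Terms involving an empty submatrix are zero. We set

$$T=J_{[1,k]},\qquad \tau=\beta_k^2\,e_k^TT^{-1}e_k>0 .$$

A subscript $\ell$ is added when the cycle has to be specified. In the Lanczos basis, the Ritz vectors span the first $k$ coordinates, and the residual after $k$ steps is a nonzero multiple of $e_{k+1}$. The orthogonal complement of the Lanczos vectors is invariant under $A_\ell$ and both preconditioners, so it plays no role.

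### 2.1. The Ritz scheme.

The first proposition is a form of the known equivalence between BFGS and CG [12, 13]. Its proof shows where the two preconditioners differ.

**PROPOSITION 2.1.** *In the Ritz scheme, $x_\ell$ is the iterate produced by $\ell k$ steps of unrestarted CG on $Ax=b$.*

*Proof.* In the Lanczos basis, (1.2) equals $FF^T$, where

$$F=\begin{pmatrix}T^{-1/2}&-\beta_kT^{-1}e_ke_{k+1}^T\\0&I\end{pmatrix},\qquad F^TJF=I_k\oplus\big(J_{\ge k+1}-\tau e_{k+1}e_{k+1}^T\big). \tag{2.1}$$

Moreover $F^Te_{k+1}=e_{k+1}$. The next cycle therefore runs on a Jacobi matrix indexed by $k+1,k+2,\dots$, starting from its first unit vector.

By induction, in the Lanczos basis of $(A,b)$, the matrix $G_\ell$ is block upper triangular and $r_\ell$ is a multiple of $e_{\ell k+1}$. Hence $x_\ell$ lies in the span of $e_1,\dots,e_{\ell k}$, and $b-Ax_\ell$ is orthogonal to this span. These conditions characterize the CG iterate. □

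### 2.2. Effect of one spectral update.

From now on, all statements concern the spectral scheme. Its factor is $F=T^{-1/2}\oplus I$, that is, (2.1) without the off-diagonal block.

We call *tail measure* of $J$ the spectral measure $\nu$ of the vector $\beta_1e_2$ for $J_{\ge2}$. Its mass is $\beta_1^2$. Similarly, $\tilde\nu$ denotes the spectral measure of $\beta_{k+1}e_{k+2}$ for $J_{\ge k+2}$.

**LEMMA 2.2.** *The first diagonal entry and the tail measure of $J^{(\ell+1)}$ are*

$$\alpha_1^{(\ell+1)}=\alpha_{k+1}^{(\ell)},\qquad \nu_{\ell+1}=\tilde\nu_\ell+\tau_\ell\,\delta_1, \tag{2.2}$$

*where $\delta_1$ is the unit mass at $1$. In every cycle, $I\preceq J_{\ge2}\preceq\kappa I$, $1\le\alpha_1\le\kappa$ and $\tau<\kappa$. If $\mu$ has infinite support, every $J^{(\ell)}$ is infinite.*

*Proof.* For an operator $C$ and a unit vector $q$, the Jacobi matrix of $(C,q)$ has first entry $q^TCq$. Its tail measure is the spectral measure of $Cq-(q^TCq)q$ for the compression of $C$ to $q^\perp$.

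Take $C=FJF$ and $q=e_{k+1}$. The compression is $I_k\oplus J_{\ge k+2}$, and the vector is $(\beta_kT^{-1/2}e_k)\oplus(\beta_{k+1}e_{k+2})$. This gives (2.2).

The spectrum of $J_{\ge2}$ is the support of $\nu$, and $J_{\ge k+2}$ is a compression of $J_{\ge2}$. The bounds on $J_{\ge2}$ and $\alpha_1$, and the last assertion, follow by induction. Finally, $\tau<\alpha_{k+1}\le\kappa$ because $J_{[1,k+1]}$ is positive definite. □

### 2.3. An exact formula for the error.

For $s>-1$ and $j\ge2$, define

$$g(s)=\int\frac{d\nu(t)}{t+s},\qquad p_j(s)=\frac1{e_j^T(J_{\ge j}+sI)^{-1}e_j},\qquad D_j(s)=\frac1{e_j^T(J_{\ge2}+sI)^{-1}e_j}.$$

Each $p_j$ increases with $s$, and $D_j(s)\ge1+s$. Taking Schur complements gives

$$p_j(s)=\alpha_j+s-\frac{\beta_j^2}{p_{j+1}(s)},\qquad D_j(s)=p_j(s)-\beta_{j-1}^2\,e_{j-1}^T(J_{[2,j-1]}+sI)^{-1}e_{j-1}. \tag{2.3}$$

Put $v_1=1$ and $v_{j+1}(s)=v_j(s)\beta_j/p_{j+1}(s)$. Then

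$$\beta_1v_2=g(s),\qquad \beta_jv_{j+1}=(\alpha_j+s)v_j-\beta_{j-1}v_{j-1}\quad(j\ge2), \tag{2.4}$$

and the solution $y$ of

$$(J_{\ge2}+sI)\,y=\beta_1e_2 \tag{2.5}$$

satisfies $|y_j|=v_j(s)$. The squared energy error after $j$ CG steps on (2.5) is

$$Q_j(\nu,s)=\min\Big\{\int\frac{R(t)^2}{t+s}\,d\nu(t):\ \deg R\le j,\ R(-s)=1\Big\}.$$

This quantity is monotone in the measure $\nu$. The corresponding error vector has entry $y_{j+2}$ at index $j+2$, and its residual is a multiple of $e_{j+2}$. Therefore

$$Q_j(\nu,s)=v_{j+2}(s)^2D_{j+2}(s). \tag{2.6}$$

Each cycle is summarized by the positive quantities

$$d=\frac1{e_1^TJ^{-1}e_1}=\alpha_1-g(0),\quad \varepsilon=Q_{k-1}(\nu,0),\quad u=\frac\varepsilon d,\quad \bar D=D_{k+1}(0),\quad \varphi(s)=v_{k+1}(s).$$

By (2.6), $\varepsilon=\varphi(0)^2\bar D$.

**LEMMA 2.3.** *We have*

$$\frac{E_{\ell+1}}{E_\ell}=\frac{u_\ell}{1+u_\ell},\qquad u_{\ell+1}=(1+u_\ell)\,\frac{\varepsilon_{\ell+1}}{\bar D_\ell}. \tag{2.7}$$

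*Moreover, the numbers $\Lambda_\ell=u_\ell E_\ell/E_0$ satisfy*

$$\Lambda_\ell=\frac{\varepsilon_\ell}{d_0}\prod_{i<\ell}\varphi_i(0)^2,\qquad \frac{E_0}{E_L}=1+\sum_{\ell<L}\frac1{\Lambda_\ell}. \tag{2.8}$$

*The scheme stagnates if $\liminf u_\ell^{1/\ell}>1$, and in particular if $\liminf\Lambda_\ell^{1/\ell}>1$.*

*Proof.* We have $E_\ell=\|r_\ell\|^2/d$ and $E_\ell-E_{\ell+1}=\|r_\ell\|^2e_1^TT^{-1}e_1$. The same identities for (2.5) give $\varepsilon=g(0)-\beta_1^2e_2^TJ_{[2,k]}^{-1}e_2$. Hence $e_1^TT^{-1}e_1=1/(d+\varepsilon)$, which proves the first part of (2.7).

Consider the $2\times2$ Schur complement of $J$ on the indices $\{1,k+1\}$. Its diagonal entries are $d+\varepsilon$ and $\bar D$. Eliminating index $k+1$ from it leaves $d$, so its determinant is $d\bar D$. The entry $e_{k+1}^TJ^{-1}e_{k+1}$ does not change when $J$ is replaced by $FJF$. Thus

$$d_{\ell+1}=\frac{d_\ell\bar D_\ell}{d_\ell+\varepsilon_\ell}=\frac{\bar D_\ell}{1+u_\ell}=\frac{d_\ell}{\varphi_\ell(0)^2}\,\frac{E_{\ell+1}}{E_\ell}. \tag{2.9}$$

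This yields the second part of (2.7) and the first part of (2.8). The second part of (2.8) follows from $1/E_{\ell+1}-1/E_\ell=1/(u_\ell E_\ell)$.

If $u_\ell$ grows geometrically, the product $\prod(1+1/u_\ell)$ converges, so $E_\ell$ has a positive limit. In addition, $\|x_{\ell+1}-x_\ell\|_A^2=E_\ell-E_{\ell+1}\le E_0/u_\ell$, so the iterates converge geometrically. Finally, $\Lambda_\ell\le u_\ell$. □

## 3. Convergence and stagnation.

### 3.1. Long cycles.

The operators $A_\ell$ may have spectrum below $1$, so the usual Chebyshev bound on $[1,\kappa]$ does not apply to them. Lemma 2.3 lets us work with the tail measures, which stay in $[1,\kappa]$.

**THEOREM 3.1.** *If $k\ge\frac43\sqrt\kappa+3$, then in every cycle*

$$E_{\ell+1}\le\eta E_\ell,\qquad \eta=\Big(\sinh\frac{2k-5}{3\sqrt\kappa}\Big)^{-6}<0.94 .$$

*Proof.* The bound on $\eta$ follows from $\sinh(8/9)>1.0106$.

For $-1<s<0$, we use (2.3) with $\beta_{k+1}^2/p_{k+2}(s)=\int d\tilde\nu/(t+s)$. The term containing $J_{[2,k]}$ is at least as large at $s$ as at $0$. Hence

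$$\bar D\ \ge\ D_{k+1}(0)-D_{k+1}(s)\ \ge\ -s+\int\Big(\frac1{t+s}-\frac1t\Big)d\tilde\nu(t).$$

Letting $s\downarrow-1$ gives, for any $k\ge1$,

$$\bar D\ge1+\int\frac{d\tilde\nu(t)}{t(t-1)}. \tag{3.1}$$

Let $j$ be the largest odd integer with $3j\le2k-1$, so that $3j\ge2k-5$. Define $h$ by $\sinh h=(\kappa-1)^{-1/2}$. Then $h\ge\tanh h=\kappa^{-1/2}$. With $t-1=(\kappa-1)\sin^2\vartheta$, put

$$R(t)=-\frac{\sin^3(j\vartheta)}{\sqrt{t-1}\,\sinh^3(jh)} .$$

As $j$ is odd, $R$ is a polynomial in $t$ of degree $(3j-1)/2\le k-1$. It satisfies $R(1)=0$, and $R(0)=1$ (take $\vartheta=\mathrm ih$). Also $(t-1)R(t)^2\le\eta$ on $[1,\kappa]$. By (2.2) and (3.1),

$$\varepsilon_{\ell+1}\le\int\frac{R(t)^2}t\,d\tilde\nu_\ell(t)\le\eta\bar D_\ell .$$

Thus $u_{\ell+1}\le\eta(1+u_\ell)$ by (2.7).

In the first cycle, the Chebyshev bound gives $E_1/E_0\le\cosh(2kh)^{-2}\le\eta$, because $\cosh(2kh)\ge\cosh(3jh)\ge\sinh^3(jh)$. So $u_0\le\eta/(1-\eta)$. By induction the same bound holds for every $u_\ell$, and (2.7) gives the claim. □

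### 3.2. Short cycles.

Our main result shows that the order $\sqrt\kappa$ in Theorem 3.1 is necessary.

**THEOREM 3.2.** *For every $c\in(0,1/e)$ there is a number $\kappa_0(c)$ with the following property. If $\kappa\ge\kappa_0(c)$, $1\le k\le c\sqrt\kappa$, and $\mu$ satisfies (1.4), then the spectral scheme stagnates.*

The proof rests on three lemmas, in which (1.4) is assumed. The first bounds $\Lambda_L$ from below by the error of an unrestarted CG run on a shifted system, multiplied by one factor per cycle.

**LEMMA 3.3.** *For all $s\ge0$ and $L\ge0$,*

$$\Lambda_L\ \ge\ \frac{Q_{Lk+k-1}(\nu_0,s)}{d_0}\ \prod_{\ell<L}\Big(\frac{\varphi_\ell(0)}{\varphi_\ell(s)}\Big)^2 .$$

*Every factor in the product is at least $1$.*

*Proof.* Let $y$ solve (2.5) in cycle $\ell$. Its part $\tilde y$ on the indices $\ge k+2$ solves

$$(J_{\ge k+2}+sI)\tilde y=-\beta_{k+1}y_{k+1}e_{k+2}.$$

Approximate $y$ by keeping $y_2,\dots,y_{k+1}$ and replacing $\tilde y$ by its $j$th CG iterate. This approximation is supported on the first $k+j$ coordinates of $J_{\ge2}$. By the optimality of CG and (2.2),

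$$Q_{k+j}(\nu_\ell,s)\le\varphi_\ell(s)^2Q_j(\tilde\nu_\ell,s)\le\varphi_\ell(s)^2Q_j(\nu_{\ell+1},s).$$

Iterating gives $Q_{Lk+k-1}(\nu_0,s)\le Q_{k-1}(\nu_L,s)\prod_{\ell<L}\varphi_\ell(s)^2$.

The zeros of the minimizer $R$ in $Q_{k-1}(\nu_L,0)$ are Ritz values of $J^{(L)}_{\ge2}$, so $R(-s)\ge1$. Testing with $R/R(-s)$ shows that $Q_{k-1}(\nu_L,s)\le\varepsilon_L$. The inequality now follows from (2.8). The last assertion holds because the $p_j$ increase with $s$. □

We next show that, for large $\kappa$, most cycles see almost constant Lanczos coefficients. Put $B=(\kappa-1)/4$ and, for any infinite Jacobi matrix $J$,

$$\Delta_j(J)=\frac{\big(\alpha_j-\frac{\kappa+1}2\big)^2}{2B^2}+\frac{\beta_j^2}{B^2}-1-\log\frac{\beta_j^2}{B^2}\ \ge0 .$$

We use the $P_2$ sum rule of Killip and Simon [10] (see also [15]), transported from $[-2,2]$ to $[1,\kappa]$. It states that *if a probability measure $\rho$ on $[1,\kappa]$ has infinite support, Jacobi matrix $J$, and absolutely continuous density $\rho'$, then*

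$$\sum_{j\ge1}\Delta_j(J)=\int_1^\kappa w_{\rm sc}(t)\log\frac{w_{\rm sc}(t)}{\rho'(t)}\,dt,\qquad w_{\rm sc}(t)=\frac{\sqrt{(t-1)(\kappa-t)}}{2\pi B^2}. \tag{3.2}$$

Both sides may be $+\infty$, and the singular part of $\rho$ is arbitrary. Define

$$\Theta_\ell=\sum_{j\ge1}\Delta_j(J^{(\ell)}),\qquad \sigma_\ell=\sum_{j=1}^k\Delta_j(J^{(\ell)}).$$

By (1.4) and (3.2), $\Theta_0$ is finite.

**LEMMA 3.4.** *We have $\Theta_{\ell+1}=\Theta_\ell-\sigma_\ell+\tau_\ell/B^2$. Consequently,*

$$\sum_{\ell<L}\sigma_\ell\le\Theta_0+\frac{\kappa}{B^2}L. \tag{3.3}$$

*Proof.* Let $\chi=1+\tau/\beta_{k+1}^2$, computed in cycle $\ell$. By (2.2), the measures $\nu_{\ell+1}$ and $\tilde\nu_\ell$ have the same absolutely continuous part, and the ratio of their masses is $\chi$. Both are supported in $[1,\kappa]$. Applying (3.2) to their normalizations gives

$$\sum_{j\ge2}\Delta_j(J^{(\ell+1)})=\sum_{j\ge k+2}\Delta_j(J^{(\ell)})+\log\chi .$$

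The first diagonal entry of $J^{(\ell+1)}$ is $\alpha_{k+1}$, and the square of its first off-diagonal entry is $\beta_{k+1}^2+\tau$. Therefore

$$\Delta_1(J^{(\ell+1)})=\Delta_{k+1}(J^{(\ell)})+\tau/B^2-\log\chi .$$

Adding the two equalities proves the identity. Summing it over $\ell$, with $\Theta_L\ge0$ and $\tau_\ell<\kappa$, gives (3.3). □

In such cycles, the atom at $1$ makes the corresponding factor in Lemma 3.3 large. For an integer $q\ge1$ and $s>0$, let

$$\lambda_q(s)=1-\Big(\frac q{q+1}\Big)^2\frac s{1+s}.$$

**LEMMA 3.5.** *Given $q$, $s$ and $\lambda>\lambda_q(s)$, there is a $\delta>0$, depending only on these three numbers, such that $\varphi_\ell(s)\le\lambda\varphi_\ell(0)$ whenever*

$$k\ge q,\qquad \ell\ge1,\qquad \kappa\ge1/\delta,\qquad \sigma_{\ell-1}\le\delta,\qquad\sigma_\ell\le\delta .$$

*Proof.* Suppose not, and take a sequence of counterexamples with $\delta\to0$. Along it $s/B\to0$. Also $\alpha_j/B\to2$ and $\beta_j/B\to1$, uniformly for $j\le k$, in both cycles $\ell-1$ and $\ell$.

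In cycle $\ell$ we have $0<g(s)<g(0)<\alpha_1$. After passing to a subsequence, $g(0)/B\to X$ and $g(s)/B\to Y$, with $X\le2$.

In cycle $\ell-1$, the variational characterization of $e_k^TT^{-1}e_k$ gives

$$\tau_{\ell-1}\ge\beta_k^2\,e_k^TJ_{[k-q+1,k]}^{-1}e_k .$$

The inverse of $\mathrm{tridiag}(1,2,1)$ of order $q$ has last diagonal entry $q/(q+1)$. Hence $\liminf\tau_{\ell-1}/B\ge q/(q+1)$. The atom of $\nu_\ell$ at $1$ gives $g(0)-g(s)\ge\tau_{\ell-1}s/(1+s)$, so

$$X-Y\ge\frac q{q+1}\,\frac s{1+s}.$$

The recurrence (2.4) tends to $v_{j+1}=2v_j-v_{j-1}$ for $2\le j\le q$. It follows that

$$v_{q+1}(0)\to1+q(X-1),\qquad v_{q+1}(s)\to1+q(Y-1).$$

The second limit is nonnegative, so the first lies in $(0,q+1]$. Since the $p_j$ increase with $s$ and $k\ge q$,

$$\frac{\varphi_\ell(s)}{\varphi_\ell(0)}\le\frac{v_{q+1}(s)}{v_{q+1}(0)}\longrightarrow1-\frac{q(X-Y)}{1+q(X-1)}\le\lambda_q(s),$$

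a contradiction. □

*Proof of Theorem 3.2.* Take $s=e^2-1$ and define $\gamma>0$ by

$$2B\cosh\gamma=\frac{\kappa+1}2+s. \tag{3.4}$$

Then $\sinh(\gamma/2)=e/\sqrt{\kappa-1}$, so that $2k\gamma\le4ek/\sqrt{\kappa-1}$.

As $q\to\infty$, we have $-2\log\lambda_q(s)\to4>4ec$. Fix $q$ and $\xi\in(0,0.1)$, depending only on $c$, such that $-2\log\lambda_q(s)>4ec+3\xi$. Note also that $-2\log\lambda_1(s)>0.4>3\xi$. Set

$$\Gamma=4ec+3\xi\quad\text{if }k\ge q,\qquad \Gamma=3\xi\quad\text{if }k<q .$$

In both cases $\Gamma<5$, and $2k\gamma\le\Gamma-2\xi$ once $\kappa_0(c)$ is large enough.

Apply Lemma 3.5 with $\lambda=e^{-\Gamma/2}$, using the integer $q$ in the first case and $1$ in the second. We obtain $\delta=\delta(c)$ such that, for $\kappa\ge1/\delta$,

$$2\log\frac{\varphi_\ell(0)}{\varphi_\ell(s)}\ge\Gamma\qquad\text{if }\ell\ge1\text{ and }\sigma_{\ell-1},\sigma_\ell\le\delta .$$

By (3.3), at most $1+2(\Theta_0+L\kappa/B^2)/\delta$ indices $\ell<L$ fail this condition. For them the logarithm is still nonnegative.

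Increase $\kappa_0(c)$ so that $\kappa\ge\max(3,1/\delta)$ and $10\kappa/(B^2\delta)\le\xi$. Lemma 3.3 then gives

$$\Lambda_L\ \ge\ \frac{Q_{Lk+k-1}(\nu_0,s)}{d_0}\,\exp\big((2k\gamma+\xi)L-C_1(1+\Theta_0)\big), \tag{3.5}$$

where $C_1$ depends only on $c$.

It remains to estimate $Q_j(\nu_0,s)$, which involves only $J^{(0)}$. Since $\Theta_0<\infty$, we have $\alpha_j\to(\kappa+1)/2$ and $\beta_j\to B$. So $J^{(0)}_{\ge j}$ converges in norm to the Jacobi matrix with these constant entries, and $p_j(s)\to Be^\gamma$. Hence $v_j(s)^{1/j}\to e^{-\gamma}$.

By (2.6), $Q_j(\nu_0,s)\ge v_{j+2}(s)^2$. Substituting in (3.5) gives $\liminf\Lambda_L^{1/L}\ge e^\xi>1$, and Lemma 2.3 applies. □

### 3.3. Cycles of length one.

With one Ritz pair per cycle, the threshold can be located exactly, and (1.4) can be weakened considerably.

**THEOREM 3.6.** *Let $k=1$.*

(i) *In every cycle $E_{\ell+1}\le(\kappa-1)E_\ell$. The spectral scheme therefore converges linearly if $\kappa<2$.*

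(ii) *If $\mu'>0$ on a subset of $(2,\infty)$ of positive Lebesgue measure, the spectral scheme stagnates.*

*Proof.* Here $\tau=\beta_1^2/\alpha_1$. By (2.2) and (2.3), $d_{\ell+1}=\bar D_\ell-\tau_\ell$. Comparison with (2.9) gives

$$\frac{\tau_\ell}{\bar D_\ell}=\frac{u_\ell}{1+u_\ell}=\frac{E_{\ell+1}}{E_\ell}. \tag{3.6}$$

(i) As $\bar D_\ell\ge1$, it suffices to prove that $\tau_\ell\le\kappa-1$. In the first cycle $J\succeq I$, so $\beta_1^2\le(\alpha_1-1)(\kappa-1)$ and the bound holds. In any cycle, $J_{\ge2}\succeq I$ gives $\beta_2^2\le(\alpha_2-1)(\kappa-1)$. By (2.2), $\tau_{\ell+1}=(\beta_2^2+\tau_\ell)/\alpha_2$, and the bound follows by induction.

(ii) Put $a_\ell=\alpha_1^{(\ell)}-1\in[0,\kappa]$, and let $\hat\nu_\ell$ be $\nu_\ell$ normalized to mass one. By (2.2),

$$a_{\ell+1}=\int(t-1)\,d\hat\nu_\ell,\qquad a_{\ell+2}\le\frac{\kappa^2}{\tau_\ell}\int\frac{d\tilde\nu_\ell}t .$$

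Since $\varepsilon_{\ell+1}=\tau_\ell+\int d\tilde\nu_\ell/t$, equations (2.7) and (3.6) give

$$u_{\ell+1}=u_\ell\Big(1+\frac1{\tau_\ell}\int\frac{d\tilde\nu_\ell}t\Big)\ge u_\ell\Big(1+\frac{a_{\ell+2}}{\kappa^2}\Big)\ge u_\ell\exp\frac{a_{\ell+2}}{2\kappa^2}.$$

By Lemma 2.3, it is enough to show that $\sum_{\ell\le L}a_\ell$ grows linearly in $L$.

We use two classical facts about the transform $f(z)=\int d\rho(x)/(x-z)$ of a finite nonzero positive measure $\rho$.

- The boundary values $f(t)=f(t+\mathrm i0)$ are finite and nonzero almost everywhere, with $\operatorname{Im}f=\pi\rho'$ [15].
- The weak-type bound $|\{t:|f(t)|>\lambda\}|\le C_0\rho(\mathbb R)/\lambda$ holds with an absolute constant $C_0$ [11].

Since $\log(1+x)\le\sqrt x$, the second fact implies, for any set $U$ of finite measure,

$$\int_U\log(1+|f|)\,dt\le2\sqrt{C_0\,\rho(\mathbb R)\,|U|}. \tag{3.7}$$

Let $m_\ell$ be the transform of $\hat\nu_\ell$, and let $w_\ell=\nu_\ell'$. In cycle $\ell$,

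$$\frac1{m_\ell(z)}=\alpha_2-z-\int\frac{d\tilde\nu_\ell(x)}{x-z}.$$

Taking imaginary parts on the real axis and using (2.2), we get $w_{\ell+1}=w_\ell/(\beta_1^2|m_\ell|^2)$ almost everywhere. The same computation for $\mu$ shows that $w_0>0$ at almost every point where $\mu'>0$. We can thus choose $\delta>0$ and a set $U\subset[2+\delta,\kappa]$ of positive measure on which $w_0\ge\delta$.

We have $(1-z)m_\ell(z)=1-f_\ell(z)$, where $f_\ell$ is the transform of $(x-1)\,d\hat\nu_\ell(x)$, a measure of mass $a_{\ell+1}$. Also $\beta_1^2<\alpha_1\alpha_2\le\exp(a_\ell+a_{\ell+1})$. Hence, almost everywhere on $U$,

$$\log w_{\ell+1}-\log w_\ell\ge2\log(1+\delta)-a_\ell-a_{\ell+1}-2\log(1+|f_\ell|).$$

Sum over $\ell<L$ and average over $U$. The mass of $\nu_L$ is at most $\kappa^2$, so Jensen's inequality bounds the average of $\log w_L$ by $\log(\kappa^2/|U|)$. With (3.7) and $a_\ell\le\sqrt{\kappa a_\ell}$, we obtain

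$$2L\log(1+\delta)\le C_2+C_2\sum_{\ell\le L}\sqrt{a_\ell},$$

where $C_2$ does not depend on $L$. The Cauchy–Schwarz inequality now gives the required linear growth. □

For an example, take the semi-infinite matrix $A=\mathrm{tridiag}(1,3,1)$, for which $\kappa=5$, and $b=e_1$. The ratios $E_{\ell+1}/E_\ell$ begin $0.127,\ 0.238,\ 0.432,\ 0.565$. By the proof above, they increase to $1$ geometrically fast.

## 4. Consequences for large linear systems.

Let $A$ be an infinite Jacobi matrix and $b=e_1$. By induction, $x_\ell$ and $G_\ell-I$ are supported on the first $\ell k$ coordinates. The first $\ell$ cycles apply $A$ only to vectors supported there. These cycles are therefore unchanged if $A$ is replaced by its leading submatrix of order $n>\ell k$. The squared errors of the truncated problem are

$$E_\ell^{[n]}=E_\ell-E^{\rm CG}_n, \tag{4.1}$$

where $E_n^{\rm CG}$ is the squared error after $n$ unrestarted CG steps on the infinite problem.

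### 4.1. A tridiagonal example.

For a shifted discrete Laplacian, the level at which the error stalls can be bounded uniformly in $\kappa$.

**THEOREM 4.1.** *Let $0<c<1/e$, $\kappa\ge\kappa_0(c)$ and $k\le c\sqrt\kappa$. Consider the system of order $n$ with*

$$A=I+\frac{\kappa-1}4\,\mathrm{tridiag}(-1,2,-1),\qquad b=e_1 .$$

*There is a constant $C$, depending only on $c$, such that the spectral scheme satisfies*

$$\frac{\|x^\star-x_\ell\|_A^2}{\|x^\star\|_A^2}\ \ge\ \frac1{Ck}-\frac1{n+1}\qquad\text{whenever }\ell k<n .$$

*Proof.* We first treat the infinite matrix. After a change of signs, its coefficients are $\alpha_j=(\kappa+1)/2$ and $\beta_j=B$. Hence $\Theta_0=0$ and $d_0\le\alpha_1\le4B$.

With $\gamma$ as in (3.4), we have $p_j(s)=Be^\gamma$ and $v_{j+2}(s)=e^{-(j+1)\gamma}$. By (2.3),

$$D_{j+2}(s)=Be^\gamma-B\,\frac{\sinh j\gamma}{\sinh(j+1)\gamma}\ge\frac B{j+1}.$$

Using (2.6), (3.5) and $2k\gamma<5$, we find

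$$\Lambda_L\ge\frac{e^{\xi L-C_1-5}}{4(L+1)k}.$$

Summation in (2.8) gives $E_0/E_\ell\le Ck$ for all $\ell$.

Let $\gamma_0$ solve (3.4) with $s=0$. Then $E_0=e^{-\gamma_0}/B$ and $E_0-E_n^{\rm CG}=\sinh n\gamma_0/(B\sinh(n+1)\gamma_0)$. Therefore

$$\frac{E_n^{\rm CG}}{E_0}=\frac{e^{-n\gamma_0}\sinh\gamma_0}{\sinh(n+1)\gamma_0}\le\frac1{n+1}. \tag{4.2}$$

The result follows from (4.1). □

By (4.2), the first cycle already brings the squared relative error down to $1/(k+1)$ or less. So, for $n\ge2Ck$, all later cycles with $\ell k<n$ together gain at most the constant factor $2C$. On the same system, the Ritz scheme reaches relative error $\epsilon\le1/2$ in $O(\sqrt\kappa\log(1/\epsilon))$ iterations, for every $n$.

### 4.2. Random right-hand sides.

The failure does not depend on a special choice of $b$.

**COROLLARY 4.2.** *Let $A^{[n]}$ be matrices of order $n$ satisfying (1.1), whose eigenvalue distributions converge weakly to a measure $\mu$. Suppose that $\mu$, $k$ and $\kappa$ satisfy the assumptions of Theorem 3.2 or of Theorem 3.6(ii). Let the right-hand sides be standard Gaussian vectors. Then there is an $\epsilon>0$ such that the number of cycles needed to reach relative energy error $\epsilon$ tends to infinity in probability as $n\to\infty$.*

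*Proof.* Let $f$ be continuous on $[1,\kappa]$. The variance of $b^Tf(A^{[n]})b/n$ is $O(1/n)$, so this quantity tends to $\int f\,d\mu$ in probability.

For fixed $\ell$, the ratio $E_\ell/E_0$ depends only on a finite leading block of the Jacobi matrix and on the integral of $1/t$ against the spectral measure. The dependence is continuous at $\mu$, where no breakdown occurs. Hence $E_\ell/E_0$ converges in probability to its value for $\mu$. These values have a positive lower bound independent of $\ell$. □

### 4.3. Ritz pairs with small relative residuals.

The estimate of $\|\tilde H-H\|_2$ in [8] is small when the relative residuals are small. This does not exclude long stalls if the eigenvalues excited by $b$ are far above $1$. In contrast with the preceding results, the bound $\kappa$ in (1.1) now depends on the number of cycles.

**PROPOSITION 4.3.** *Let $k\ge1$, $\omega>0$ and $b=e_1$, and let $\hat A$ be an infinite Jacobi matrix with spectrum in $[1,1+\omega]$. There is an $\epsilon>0$ such that, for every $L$, the following holds for $A=\zeta\hat A$ and all sufficiently large $\zeta$. Every Ritz pair in the first $L$ cycles satisfies $\|A_\ell z-\theta z\|\le\omega\theta$, and yet $E_L\ge\epsilon E_0$.*

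*Proof.* Divide all Jacobi matrices by $\zeta$. The atom in (2.2) then has mass $\tau_\ell/\zeta^2=O(1/\zeta)$. By induction on $\ell$, as $\zeta\to\infty$ the coefficients of $J^{(\ell)}/\zeta$ tend to those of $\hat A_{\ge\ell k+1}$. In the limit, the scaled Ritz values are at least $1$ and their residual norms are at most $\omega/2$. This proves the first assertion.

The errors are determined by

$$E_\ell-E_{\ell+1}=\|r_\ell\|^2e_1^TT^{-1}e_1,\qquad \|r_{\ell+1}\|=\|r_\ell\|\,\beta_k\,|e_k^TT^{-1}e_1| .$$

With the limiting coefficients, these are the recurrences of a single forward block Gauss–Seidel sweep on $\hat Ay=e_1$, with blocks of order $k$. So $\zeta E_L$ tends to the squared energy error of that sweep after $L$ blocks.

Once the second block has been processed, the $k$th entry of the residual is $-\hat A_{k,k+1}y_{k+1}\ne0$. Later blocks do not alter it. The error of the sweep is therefore bounded below by a positive number independent of $L$. □

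By (4.1), the proposition also holds for sufficiently large leading submatrices of $A$. Its proof shows the mechanism behind the stagnation. Because the off-diagonal block in (2.1) is missing, each cycle creates new residual in the Ritz directions of the previous one. The preconditioner has just damped those directions, so later cycles barely correct them.

## 5. Conclusion.

For restarted CG with accumulated preconditioners, the extra vector of the Ritz-LMP is enough to recover the unrestarted method. Without it, convergence on all problems satisfying (1.1) requires cycles of length proportional to $\sqrt\kappa$, and a large enough multiple of $\sqrt\kappa$ suffices. For large $\kappa$ and $k\le c\sqrt\kappa$ with $c<1/e$, failure occurs on the whole class (1.4). No refinement of the comparison in [8] can therefore give the spectral scheme a dimension-independent convergence bound in this regime.

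We have not determined the sharp constant, for which our bounds leave the interval $[1/e,4/3]$. The analysis also assumes exact arithmetic, the use of all Ritz pairs, and a cluster point at or below the bottom of the spectrum. It remains open whether stagnation persists for fixed $\kappa$ when only selected Ritz pairs are kept, or when the cluster point is moved as in [2, 3].
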